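# The best feasible simplified vine: Approximation resistance of the partial vine copula and a threshold in smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplified vine copulas (SVCs) are usually fitted tree by tree, and the fit converges to the partial vine copula (PVC). Spanhel and Kurz showed that the PVC need not minimize the Kullback–Leibler divergence, and argued that it is nevertheless the best approximation one can compute. We prove a worst-case form of this claim and determine where it stops being true. For every regular vine on $d\ge3$ variables and every $\varepsilon>0$, it is NP-hard to reduce the divergence of the PVC by $\varepsilon$. This holds even if the copula is given as an explicit table, the PVC has divergence at least $1/\varepsilon$, and some SVC has divergence at most $\varepsilon$. For trivariate Hölder densities bounded away from zero, there is a threshold at smoothness one. Below it, no polynomial-time vine estimator removes a fixed fraction of the loss of the PVC at a polynomial rate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Above it, such an estimator comes within any factor $1+\delta$ of the optimum. In growing dimension, under a standard cryptographic assumption, the barrier extends to density estimators of every kind.

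## 1 Introduction

A simplified vine copula (SVC) assembles a $d$-dimensional dependence model from $d(d-1)/2$ bivariate copulas (Joe [11], Bedford and Cooke [4], Aas et al. [1]). The construction is exact only under the simplifying assumption, which says that the conditional copulas of the vine do not vary with the conditioning variables. Few standard distributions satisfy it (Stöber et al. [20]). In applications an SVC is therefore an approximation, and it is usually fitted one tree at a time (Hobæk Haff [10], Nagler and Czado [15]).

Spanhel and Kurz [19] identified the limit of such fits, the partial vine copula (PVC). They proved that it minimizes the Kullback–Leibler divergence (KLD) tree by tree but not always globally, and they asked when it is the global minimizer. They also argued that the PVC is the best *feasible* approximation, because exhaustive joint selection requires exponentially many fits and the available non-parametric methods are sequential or very costly. That argument concerns particular algorithms. Mroz et al. [13] later showed that SVCs are nowhere dense in total variation and in KLD, and that the PVC can be far from the truth in the uniform metric. Derumigny [7] proposed measures of departure from the simplifying assumption, and Nagler [14] surveys the subject. These works leave open whether a better algorithm could find the approximations that the PVC misses.

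We show that in general no efficient algorithm can, already in dimension three. It is NP-hard to distinguish copulas for which the PVC is poor and some other SVC is almost exact from copulas for which the PVC is equally poor and almost optimal. In the terminology of Håstad [9], the problem is approximation resistant, with the PVC in the role of the random assignment. We then locate the source of the difficulty in dimension three. It persists for Hölder smoothness below one and disappears above one, where a one-step correction of the PVC is asymptotically optimal. Finally, we show that in high dimensions it does not help to leave the class of vines.

The main reduction views vine fitting as the alignment of bivariate densities by increasing maps of the two axes. Related order-preserving matching problems are NP-hard (Goldman et al. [8], Pan et al. [17]), and Bandeira et al. [2] proved inapproximability for the alignment of signals by cyclic shifts. Here we need the largest possible gap, between almost complete and almost no overlap. We obtain it from the theorems of Håstad [9] and Raz [18]. Comparing a linear system with its homogeneous version is an idea of Cai et al. [6]. O'Donnell et al. [16] used it to obtain a small constant gap for robust graph isomorphism under an average-case hypothesis. Digit-reflecting permutations like those in Appendix A.1 appear in Beame et al. [3], and the use of noisy parities against distribution learning goes back to Kearns et al. [12].

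Section 2 gives the definitions. Section 3 contains the main theorem, Section 4 the threshold in smoothness, and Section 5 the high-dimensional result. Section 6 concludes, and the appendix contains the proofs.

We identify distributions with their densities. The KLD is $D(\cdot\Vert\cdot)$, the total variation distance is $\mathrm{TV}\in[0,1]$, and $C^\perp$ is the independence copula. A *checkerboard* density of resolution $n$ is constant and rational on the cubes of the grid of mesh $1/n$. It is given to an algorithm as the table of its values. For $d=3$ we write $(x,z,y)$ for $(u_1,u_2,u_3)$, and the vine conditions on $z$. Table 1 lists the remaining notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal S_d$ | simplified vine distributions on the given vine |
| $\Delta(C)$ | KLD of the PVC from $C$ |
| $\Delta^\star(C)$ | infimum of the KLD from $C$ over $\mathcal S_d$ |
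| $p_z$, $\bar p$ | conditional and partial copula density for $d=3$ |
| $T^*q$ | the density $q$ warped by $T$ |
| $\omega$, $\omega^*$ | overlap, and largest overlap after warping |

## 2 Simplified vines, warps, and feasible approximations

Fix a regular vine. An SVC assigns a bivariate copula to each edge. Its density is the product of the pair-copula densities, evaluated at arguments that are computed recursively from the conditional distribution functions of the pair-copulas in the lower trees.

**Definition 1 (Partial vine copula – Spanhel and Kurz [19]).** Let $U_{1:d}\sim C$. Proceeding tree by tree, assign to each edge the joint distribution of its two arguments, computed from $U_{1:d}$ with the pair-copulas already assigned. The resulting SVC is $C^{\mathrm{PVC}}$.

Let $\mathcal S_d$ consist of the distributions on $[0,1]^d$ with positive density whose copula is an SVC on the given vine. Put
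$$\Delta(C)=D(C\Vert C^{\mathrm{PVC}}),\qquad \Delta^\star(C)=\inf_{S\in\mathcal S_d}D(C\Vert S).$$
Members of $\mathcal S_d$ may have non-uniform margins, as in [15]. This strengthens the hardness results: their lower bounds on the KLD hold over all of $\mathcal S_d$, while the good approximations they construct are copulas.

**Definition 2 (Warp).** A warp is a map $T(x,y)=(\alpha(x),\beta(y))$, where $\alpha$ and $\beta$ are distribution functions on $[0,1]$ with a.e. positive densities. For a function $q$ on $[0,1]^2$ we set $T^*q=(q\circ T)\,\alpha'\beta'$.

Warps form a group. The conditional density of $S\in\mathcal S_3$ given $z$ is $T_z^*q$, where $q$ is the pair-copula density in the second tree and $T_z$ consists of the two conditional distribution functions. Conversely, any positive density $q$ and any measurable family of warps define a member of $\mathcal S_3$ with uniform $z$. It is a copula if $q$ is a copula density and $\int T_z\,dz=\mathrm{id}$.

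Let $p_z$ be the conditional copula density of $C$, and let $\bar p=\int p_z\,dz$. The chain rule and the invariance of the KLD give
$$\Delta(C)=\int_0^1D(p_z\Vert\bar p)\,dz,\qquad \Delta^\star(C)=\inf_{q,(T_z)}\int_0^1D(p_z\Vert T_z^*q)\,dz. \tag{1}$$
The PVC averages the conditional copulas as they are, whereas a joint fit may align them first.

**Example 1.** Let $c=1+\frac12\cos 2\pi(Jx+Jy+z)$ with an integer $J\ge2$. The PVC is $C^\perp$. The inequality
$$(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2,\qquad |t|\le 1, \tag{2}$$
gives $\Delta(C)\ge1/16$. Now take $q=1-\frac12\cos2\pi J(x+y)$, $\beta_z=\mathrm{id}$, and
$$\alpha_z(x)=x+(z-\tfrac12)\min\{1/J,\,x,\,1-x\}.$$
The density of this SVC equals $c$ for $1/J\le x\le1-1/J$ and is at least $c/6$ elsewhere. Hence $\Delta^\star(C)\le (2\log6)/J$.

A slight change of the first tree can thus remove almost the whole loss. The question is whether such a change can be found.

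**Definition 3 (Feasible algorithm).** A randomized polynomial-time algorithm is feasible if, on every input, it returns a program for a probability density $\hat g$ on $[0,1]^d$ with two properties:

- $|\log\hat g|$ is bounded by a polynomial in the input size;
- given $k$, the program evaluates $\log \hat g$ to within $2^{-k}$, outside a set of volume $2^{-k}$, in time polynomial in $k$ and the input size.

The algorithm is $\mathcal S_d$-valued if $\hat g$ always lies in $\mathcal S_d$. It is an estimator if its input consists of $N$ independent observations, in which case the input size is $Nd$.

These conditions ensure that the fit can be assessed. By Hoeffding's inequality, a polynomial number of fresh observations determines $\mathbb E_C\log\hat g$ to any inverse-polynomial accuracy.

## 3 Approximation resistance of the partial vine copula

For a trivariate checkerboard copula, $\bar p$ is an average of $n$ explicit step functions. One can therefore compute the PVC in polynomial time, and also decide whether the simplifying assumption holds exactly. The next theorem shows how little more can be done.

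**Theorem 1 (Approximation resistance).** Fix $d\ge3$, a regular vine on $d$ variables, an integer $m\ge2$, and $\varepsilon>0$. Among checkerboard copulas $C$ with positive density and
$$\log m-\varepsilon\le\Delta(C)\le\log m,$$
it is NP-hard to distinguish the following two cases.

- **(Y)** Some SVC $S$ satisfies $D(C\Vert S)\le\varepsilon$.
- **(N)** $\Delta^\star(C)\ge\log m-\varepsilon$, and every SVC $S$ satisfies $\mathrm{TV}(C,S)\ge1-1/m-\varepsilon$.

Every copula satisfies $0\le\Delta^\star\le\Delta$. According to Theorem 1, it is hard to tell at which end of this interval $\Delta^\star$ lies.

**Corollary 1 (The PVC is the best feasible approximation).** Fix a regular vine on $d\ge3$ variables and $0<\varepsilon<1/2$.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no feasible $\mathcal S_d$-valued algorithm achieves $D(C\Vert\hat g)\le\Delta(C)-\varepsilon$ with probability $2/3$ for all checkerboard copulas that have $\Delta(C)\ge1/\varepsilon$ and are within KLD $\varepsilon$ of an SVC.
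2. It is coNP-hard to decide whether $\Delta(C)\le\Delta^\star(C)+\varepsilon$.
3. It is NP-hard to decide whether the total variation distance from $C$ to the set of SVCs is at most $\varepsilon$ or at least $1-\varepsilon$.

The algorithm in part 1 knows the copula exactly, so the obstacle is not sampling error. Part 2 concerns the approximate form of the open problem in [19]: unless $\mathrm{NP}=\mathrm{coNP}$, near-optimality of the PVC cannot be characterized by efficiently checkable certificates. Part 3 shows that a natural measure of non-simplifyingness cannot be computed even roughly.

In dimension three, the freedom to select the vine does not remove the difficulty.

**Proposition 1 (Choice of the vine).** For $d=3$, Theorem 1 remains true for copulas which in addition satisfy $D(C\Vert S)\ge\log m$ for every simplified distribution $S$ on either of the other two vines.

These results rest on an encoding of linear equations as conditional copulas. Let $\Phi$ be a list of $|\Phi|$ equations over $\mathbb F_2$, each in three distinct variables. Call it a *yes-instance* if some assignment satisfies at least a fraction $1-\delta$ of the equations, and a *no-instance* if none satisfies more than $2/3$. Håstad [9] proved that these cases are NP-hard to distinguish for every sufficiently small $\delta>0$. For bivariate densities define
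$$\omega(p,p')=\int\min(p,p'),\qquad \omega^*(p,p')=\sup_T\omega(p,T^*p').$$

**Lemma 1 (Encoding).** Fix $m\ge2$ and a rational $\gamma\in(0,1/2)$. There are $\delta>0$ and an algorithm with the following properties. Given $\Phi$ and an integer $J\ge1$, it computes, in time polynomial in $|\Phi|$ and $J$, checkerboard copula densities $p_1,\dots,p_m\le n_0$ of resolution $n=n_0J$. Here $n_0$ is a multiple of $m$ that does not depend on $J$, and $|\Phi|\le n_0\le\mathrm{poly}(|\Phi|)$.

- **(a)** $\omega(p_i,p_j)\le\gamma$ for $i\ne j$.
- **(b)** For a no-instance, $\omega^*(p_i,p_j)\le\gamma$ for $i\neq j$.
- **(c)** For a yes-instance, there are a checkerboard copula density $p_0\le n_0$ of resolution $n$, warps $T_i=(\alpha_i,\beta_i)$, and sets $G_i$ such that
$$\frac1m\sum_{i=1}^mT_i=\mathrm{id},\qquad|\alpha_i'-1|,\,|\beta_i'-1|\le\frac\gamma J,\qquad\int_{G_i}p_i\ge1-\gamma .$$
On $G_i$, the map $T_i-\mathrm{id}$ is locally constant with values in $n^{-1}\mathbb Z^2$, and $p_i=p_0\circ T_i$.

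In the construction, small translations flip selected binary digits of $x$ and $y$, so a warp can carry an assignment. A warp can also move mass over long distances. To make this useless, each constraint receives its own pattern of concordance and discordance, which no increasing map can alter.

## 4 Smoothness and the one-step correction

The densities in Theorem 1 are not uniformly bounded. We now turn to the usual non-parametric classes. For $s>0$ and $M\ge2$, let $\mathcal H(s,M)$ contain the trivariate copulas whose density is at least $1/M$ and has Hölder norm of order $s$ at most $M$. The case $s=1$ means Lipschitz.

We say that an estimator *attains* a bound $B(C)$ if there are $b>0$ and $N_0$ such that
$$\mathbb P\big(D(C\Vert\hat g)\le B(C)+N^{-b}\big)\ge2/3\qquad\text{for all }C\in\mathcal H(s,M),\ N\ge N_0 .$$
All estimators in this section are $\mathcal S_3$-valued.

**Theorem 2 (Threshold at smoothness one).**

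1. For every $s>0$, a feasible stepwise estimator attains $\Delta$, and an estimator with unrestricted running time attains $\Delta^\star$.
2. Let $s<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no feasible estimator attains $\lambda\Delta+K\Delta^\star$, for any $\lambda<1$ and any $K<\infty$.
3. If $s\ge1$, the stepwise estimator attains $K\Delta^\star$ for some $K=K(s,M)$. If $s>1$, then for every $\delta>0$ a feasible estimator attains $(1+\delta)\Delta^\star$.

Below the threshold, the coefficient one in front of $\Delta$ cannot be lowered, even at the price of an arbitrary multiple of the optimal loss. By part 1, the obstruction is purely computational. The hard copulas have densities uniformly close to one.

Above the threshold, the PVC is no longer the best feasible approximation. Near the simplified class, one Gauss–Newton step suffices.

**Definition 4 (One-step correction of the PVC).** Let $\xi_z=p_z/\bar p-1$, and let $\Vert\cdot\Vert$ be the norm of $L^2(\bar p)$. For $\theta=(a,b)\in H_0^1(0,1)^2$ put
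$$\mathcal L\theta=\frac{\partial_u\big(a(u)\bar p(u,v)\big)+\partial_v\big(b(v)\bar p(u,v)\big)}{\bar p(u,v)} .$$
Let $\theta_z$ minimize $\Vert\xi_z-\mathcal L\theta\Vert$. The one-step correction $S^{(1)}$ is obtained by taking $q=\bar p$ and $T_z=\mathrm{id}+\theta_z$ in (1).

Thus $S^{(1)}$ keeps the partial copula and replaces $F_{1|2}$ and $F_{3|2}$ by $F_{1|2}+a_z(F_{1|2})$ and $F_{3|2}+b_z(F_{3|2})$.

**Proposition 2 (Optimality of the correction).** If $s\ge1$, then $\Delta\le K(s,M)\Delta^\star$ on $\mathcal H(s,M)$. If $s>1$, then $S^{(1)}$ is well defined for small $\Delta$, and uniformly on $\mathcal H(s,M)$ as $\Delta\to0$,
$$D(C\Vert S^{(1)})=(1+o(1))\,\Delta^\star,\qquad\Delta^\star=\frac{1+o(1)}2\int_0^1\Vert\xi_z-\mathcal L\theta_z\Vert^2dz .$$

No smoothness is required of the competing vines.

## 5 Arbitrary estimators in high dimensions

In dimension three one can avoid the problem by using a non-simplified model. In high dimensions this need not help. We use the *learning parity with noise* (LPN) assumption of Blum et al. [5] in the following form. Let $\sigma\in\mathbb F_2^n$ be uniform and secret. Consider independent pairs $(a,\langle a,\sigma\rangle+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. Then every randomized polynomial-time test distinguishes these pairs from uniform pairs with advantage tending to zero.

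**Theorem 3 (No feasible estimator improves on the PVC).** Let $0<\varepsilon<1$. For all large $d$ there are a finite family of $d$-dimensional copulas $C_\sigma$ and a list of six pair-copulas with the following properties.

1. For every regular vine, $C_\sigma^{\mathrm{PVC}}=C^\perp$ and $\Delta(C_\sigma)\ge d^{1-\varepsilon}$.
2. Joint maximum likelihood over the $6^{d(d-1)/2}$ D-vines built from the list achieves KLD at most $2/d$, with probability at least $2/3$, from polynomially many observations.
3. Assume LPN. For every feasible estimator, every polynomial sample size, and all large $d$, there is a $\sigma$ with $\mathbb P\big(D(C_\sigma\Vert\hat g)\le\Delta(C_\sigma)-1/d\big)\le1/3$.

Part 2 is the exhaustive joint selection whose cost is counted in [19]. Part 3 shows that no efficient method, whether based on vines or not, recovers any appreciable part of its gain.

## 6 Conclusion

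In the worst case, the PVC is the best feasible simplified approximation. Improving it by any fixed amount is NP-hard, even when an almost exact SVC exists. For trivariate Hölder classes, the corresponding statement about relative improvement holds below smoothness one and fails from smoothness one onwards.

The hard copulas oscillate rapidly, and the results say nothing about how often such behavior occurs in data. They concern approximate optimality of the PVC, not exact optimality. We have not determined whether the factor $1+\delta$ is feasible at $s=1$, or where the threshold lies for $d\ge4$.

## Appendix

### A.1 Two lemmas on overlaps

The overlap $\omega$ extends to non-negative functions and is subadditive in each argument. Like $D$ and $\mathrm{TV}$, it is unchanged when the same warp is applied to both arguments. Let $\mathrm{ent}$ denote the binary entropy.

**Lemma 2.** Let $p_1,\dots,p_m$ be densities and $T_1,\dots,T_m$ warps. Suppose that the densities $q_i=(T_i^{-1})^*p_i$ have pairwise overlaps at most $\varrho\le1/(2m)$. Then, for every density $q$,
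$$\frac1m\sum_iD(p_i\Vert T_i^*q)\ge(1-m\varrho)\log m-\mathrm{ent}(m\varrho),\qquad\frac1m\sum_i\mathrm{TV}(p_i,T_i^*q)\ge1-m\varrho-\frac1m .$$

*Proof.* Partition the square into sets $A_i$ on which $q_i$ is largest. Then $\int_{A_j}q_i\le\varrho$ for $j\ne i$. Draw $i$ uniformly, and then draw a point. The point lies in $A_i$ with probability at least $1-m\varrho$ if it is drawn from $q_i$, and with probability $1/m$ if it is drawn from $q$. The two left-hand sides are the KLD and the total variation distance between these two experiments. Apply the data processing inequality to this event. ∎

For $\iota\in\{0,\dots,B-1\}^r$ and $\mu\in\mathbb F_2^r$, obtain $\iota^\mu$ by replacing $\iota_l$ with $B-1-\iota_l$ whenever $\mu_l=1$. Divide each side of a rectangle into $B^r$ equal cells, indexed lexicographically. A density *carries the mark* $\mu$ if, for some rectangle, it gives mass $B^{-r}$ to the product of cell $\iota$ and cell $\iota^\mu$ for every $\iota$.

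**Lemma 3.** If $p$ and $p'$ carry different marks, then $\omega^*(p,p')\le2/B$.

*Proof.* Let the marks differ at position $l$, say $\mu_l=0$ and $\mu'_l=1$. Split the mass of $p$ into $B^{l-1}$ groups according to $(\iota_1,\dots,\iota_{l-1})$. The groups lie over disjoint $x$-intervals. Each is covered by an increasing chain of $B$ open rectangles of mass $B^{-l}$, indexed by $\iota_l$. The same holds for $T^*p'$ with decreasing chains. At most $2B^{l-1}$ pairs of groups have overlapping $x$-intervals.

Fix such a pair, and join a rectangle of the first chain to a rectangle of the second if they intersect. Two disjoint edges in this bipartite graph would give two points that are both concordant and discordant. Hence all edges share a vertex, and the overlap of the two groups is at most the mass $B^{-l}$ of that rectangle. Summing over the pairs proves the claim. ∎

### A.2 Proof of Lemma 1

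We may assume that at least one third of the right-hand sides equal one. Otherwise the zero assignment shows that $\Phi$ is not a no-instance, and we replace it by $|\Phi|$ copies of a single equation with right-hand side one. For an equation $A$, write $A(1),A(2),A(3)$ for its variables and $b_A$ for its right-hand side. For $a\in\mathbb F_2^2$ put $a_3=a_1+a_2$. The constants $k,B,L$ below depend only on $m$ and $\gamma$.

**Links.** Let $R=km$. Split $\{1,\dots,R\}$ into sets $K_1,\dots,K_m$ of size $k$, and put $K_0=\emptyset$. A *link* is a tuple $e=((A_l,h_l))_{l\le R}$ of equations $A_l$ and positions $h_l\in\{1,2,3\}$. Its endpoints are $v=(A_l)_l$ and $w=(A_l(h_l))_l$, and together they determine $e$. If $E$ is the set of links and $V$ the set of left endpoints, then $|E|=3^R|V|$. Labels $a=(a^l)_l\in(\mathbb F_2^2)^R$ and $t\in\mathbb F_2^R$ are *$(e,i)$-compatible* if
$$t_l=a^l_{h_l}+\mathbf 1\{l\in K_i,\ h_l=3\}\,b_{A_l}\qquad\text{for all }l. \tag{3}$$

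**Layout.** Divide the $x$-axis into one block for each $v$ and the $y$-axis into one block for each $w$. The length of a block is the fraction of links with that endpoint. Choose an even $r=O(\log|E|)$ and injective codes
$$\mu(v)\in\mathbb F_2^{r/2}\times\{0\},\qquad \mu(w)\in\{0\}\times\mathbb F_2^{r/2}.$$
Divide each block into $B^r$ equal cells. For a power of two $L$, define the 1-periodic map
$$\Lambda_\rho(u)=\big(\lfloor2L^lu\rfloor\bmod2\big)_{l=1}^\rho .$$
Its coordinates are distinct binary digits of $u$, so it is uniform on $\mathbb F_2^\rho$ when $u$ is uniform. A point with relative position $\zeta\in[0,1)$ in its cell has the label $\Lambda_{2R}(J\zeta)$ on the $x$-axis and $\Lambda_R(J\zeta)$ on the $y$-axis.

**The densities.** To draw from $p_i$, choose $e$, $a$ and $\iota\in\{0,\dots,B-1\}^r$ independently and uniformly, and define $t$ by (3). Then choose independently

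- $x$ uniformly among the points with label $a$ in cell $\iota^{\mu(v)}$ of block $v$;
- $y$ uniformly among the points with label $t$ in cell $\iota^{\mu(w)}$ of block $w$.

Given $e$ and $\iota$, each of the two labels is uniform. Hence $p_i$ is a copula density. With $n_0=2mL^{2R}|E|B^r$, it is a checkerboard of resolution $n_0J$, and $p_i\le2^R|E|B^r\le n_0$. The number $n_0$ is polynomial in $|\Phi|$.

Write $p_i=|E|^{-1}\sum_ep_{i,e}$, where $p_{i,e}$ is the density given $e$. It carries the mark $\mu(v)+\mu(w)$, and different links have different marks.

**Proof of (a).** Different links occupy disjoint rectangles. The supports of $p_{i,e}$ and $p_{j,e}$ are disjoint as soon as some $l\in K_i$ has $h_l=3$ and $b_{A_l}=1$. Thus $\omega(p_i,p_j)\le(8/9)^k$, which is at most $\gamma$ for large $k$.

**Proof of (b).** Consider the following two-player game. A referee draws an equation $A$, a position $h$ and $a\in\mathbb F_2^2$ uniformly. The first player receives $(A,a)$ and answers $a'\in\mathbb F_2^2$. The second receives $(A(h),a_h)$ and answers $t'\in\mathbb F_2$. They win if $t'=a'_h+\mathbf 1\{h=3\}b_A$.

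Fix deterministic strategies. The second player's answers to the questions $(\cdot,0)$ form an assignment. If $a=0$ and the players win for all three $h$, this assignment satisfies $A$. For a no-instance they therefore lose with probability at least $\frac14\cdot\frac13\cdot\frac13$.

Raz's theorem [18] states that, if a game has value at most $v_0<1$, then $k$ independent copies played simultaneously are all won with probability at most $\rho_0^k$. Here $\rho_0<1$ depends only on $v_0$ and the sizes of the answer sets. In our case $\rho_0$ is an absolute constant. Shared or private randomness does not increase the value.

Let $T=(\alpha,\beta)$ be any warp and $i\neq j$. By subadditivity,
$$\omega(p_i,T^*p_j)\le\frac1{|E|}\sum_e\omega(p_{i,e},T^*p_{j,e})+\frac1{|E|}\sum_{e\ne e'}\omega(p_{i,e},T^*p_{j,e'}). \tag{4}$$
The first term is at most the probability that $p_{j,e}(\alpha(x),\beta(y))>0$, where $(e,x,y)$ is drawn as in the definition of $p_i$. Since $K_i\cap K_j=\emptyset$, the pairs $\big((A_l,a^l),(A_l(h_l),t_l)\big)$, $l\in K_j$, are $k$ independent question pairs of the game.

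Given such questions, the players draw $\iota$ and all other coordinates from shared randomness. The first player then knows $(v,a,\iota)$ and generates $x$. The second knows $(w,t,\iota)$ and generates $y$. They answer with the $K_j$-coordinates of the labels of $\alpha(x)$ and $\beta(y)$. Whenever $p_{j,e}(\alpha(x),\beta(y))>0$, these labels are $(e,j)$-compatible, so the players win all $k$ copies. The first term of (4) is thus at most $\rho_0^k$.

A summand in the second term vanishes unless block $v(e)$ overlaps the preimage under $\alpha$ of block $v(e')$. There are at most $2|V|$ such pairs of blocks, and each accounts for at most $9^R$ pairs of links. By Lemma 3, the second term is at most $4\cdot3^R/B$. Choose $k$, and then $B$, so that both terms are at most $\gamma/2$.

**Proof of (c).** Let the assignment $\varphi$ satisfy at least a fraction $1-\delta$ of the equations. Define $\sigma_{v,i}\in(\mathbb F_2^2)^R$ and $\sigma_{w,i}\in\mathbb F_2^R$ to have $l$-th entries
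$$\big(\varphi(A_l(1)),\varphi(A_l(2))\big)\qquad\text{and}\qquad\varphi(w_l)$$
for $l\in K_i$, and zero entries otherwise. If $\varphi$ satisfies $A_l$ for every $l\in K_i$, then adding $(\sigma_{v,i},\sigma_{w,i})$ turns $(e,i)$-compatible labels into $(e,0)$-compatible labels.

For $\sigma\in\{0,1\}^\rho$ put $\tau(\sigma)=\sum_l\sigma_l/(2L^l)\le1/L$. The number $2L^l\tau(\sigma)$ is the sum of an even integer, $\sigma_l$, and a remainder in $[0,1/(L-1))$. Consequently,
$$\Lambda_\rho(u+\tau(\sigma))=\Lambda_\rho(u)+\sigma \tag{5}$$
outside a set of $u$ of relative measure at most $\rho/(L-1)$.

Let $\tau_{v,i}=\tau(\sigma_{v,i})$ and $\bar\tau_v=m^{-1}\sum_{i=1}^m\tau_{v,i}$. Put $\kappa=\gamma/12$ and $\chi(\zeta)=\min\{1,\zeta/\kappa,(1-\zeta)/\kappa\}$. On every cell of block $v$, let $\alpha_i$ act by
$$\zeta\mapsto\zeta+\chi(\zeta)(\tau_{v,i}-\bar\tau_v)/J .$$
Define $\beta_i$ in the same way on the blocks $w$. These maps average to the identity, and their slopes differ from one by at most $1/(\kappa LJ)$. Define $p_0$ by the sampling procedure above with $i=0$, but with labels read at $J\zeta+\bar\tau_v$ and $J\zeta+\bar\tau_w$. It is a checkerboard copula density of resolution $n$, bounded by $n_0$.

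Let $G_i$ be the part of the support of $p_i$ on which

- $\varphi$ satisfies $A_l$ for all $l\in K_i$;
- $\chi=1$ in both coordinates;
- (5) holds at $u=J\zeta$ in both coordinates, with $\sigma_{v,i}$ and $\sigma_{w,i}$ respectively.

On $G_i$, the warp is locally a translation by a vector in $n^{-1}\mathbb Z^2$. The labels of the image point, read as for $p_0$, are $a+\sigma_{v,i}$ and $t+\sigma_{w,i}$. Hence $p_i=p_0\circ T_i$ there. Finally,
$$\int_{G_i}p_i\ge1-k\delta-4\kappa-3R/(L-1).$$
It remains to take $\delta=\gamma/(3k)$ and $L$ large. ∎

### A.3 Proof of Theorem 1 and Corollary 1

First let $d=3$. Apply Lemma 1 with $J=1$ and a small $\gamma$. Put $c_i=(1-\gamma)p_i+\gamma$ and $c(x,z,y)=c_{\lceil mz\rceil}(x,y)$. Both copulas in the first tree equal $C^\perp$. With $\bar c=m^{-1}\sum_ic_i$,
$$\Delta(C)=\frac1m\sum_iD(c_i\Vert\bar c)\le\log m .$$
By (a), the $c_i$ have pairwise overlaps at most $3\gamma$. Lemma 2 with identity warps gives $\Delta(C)\ge\log m-\varepsilon$ for small $\gamma$.

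*No-instances.* By (b), $\omega^*(c_i,c_j)\le3\gamma$. Let $S\in\mathcal S_3$ have conditional densities $T_z^*q$. For each $t\in(0,1/m)$, apply Lemma 2 to the warps $T_{t+(i-1)/m}$, and integrate over $t$. This gives both statements in (N). The statement on total variation uses that $z$ is uniform under a copula.

*Yes-instances.* Put $q_i=(T_i^{-1})^*c_i$ and $\bar q=m^{-1}\sum_iq_i$. By (c), each $q_i$ dominates
$$\nu=(1-\gamma)\,p_0\,\mathbf 1_{\bigcap_jT_j(G_j)},$$
which has mass at least $1-(m+1)\gamma$. Since $q_i-\nu\le m(\bar q-\nu)$, the log-sum inequality yields
$$D(q_i\Vert\bar q)\le\int(q_i-\nu)\log\frac{q_i-\nu}{\bar q-\nu}\le(m+1)\gamma\log m .$$
The marginal densities of $q_i$ are $(\alpha_i^{-1})'$ and $(\beta_i^{-1})'$, which are at most $1/(1-\gamma)$. Those of $(1-\gamma)\bar q$ can therefore be written as $1-\gamma g_1$ and $1-\gamma g_2$, with probability densities $g_1,g_2$. Then $q=(1-\gamma)\bar q+\gamma\, g_1\otimes g_2$ is a positive copula density. Together with the warps $T_{\lceil mz\rceil}$, which average to the identity, it defines an SVC $S$ with
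$$D(C\Vert S)=\frac1m\sum_iD(q_i\Vert q)\le(m+1)\gamma\log m-\log(1-\gamma).$$
This is at most $\varepsilon$ for small $\gamma$.

*Higher dimensions.* An edge in the second tree of the vine determines a trivariate sub-vine. Place $C$ on it, and let the remaining variables be independent and uniform. Every other edge has one of the added variables in its conditioned set. By induction over the trees, the argument belonging to that variable is the variable itself, and the other argument is independent of it. The PVC thus assigns $C^\perp$ to all other edges, and $\Delta$ is unchanged.

The SVC in (Y) extends in the same way. Case (N) persists because the trivariate margin of a member of $\mathcal S_d$ lies in $\mathcal S_3$, and marginalization does not increase $D$ or $\mathrm{TV}$. This proves Theorem 1.

For Corollary 1, use Theorem 1 with $\varepsilon^2$ in place of $\varepsilon$ and with $m$ large. An algorithm as in part 1 returns a density with KLD at most $\log m-\varepsilon$ in case (Y). In case (N) its KLD is at least $\log m-\varepsilon^2$. A Monte Carlo estimate of the KLD separates the cases. Part 2 is immediate, and part 3 follows from Pinsker's inequality. ∎

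### A.4 Proof of Proposition 1

Let $C$ be the trivariate copula from A.3. Fix a small rational $\kappa>0$ and an integer $m'$ with $\kappa(\frac12\log m'-\log2)\ge\log m$. Choose $m'$ different marks with $B=8m'$.

Define a copula $C^\circ$ as follows. Draw $x$ uniformly and put $j=\lceil m'x\rceil$. Then draw $(z,y)$ uniformly from the cells of the $j$-th mark in the rectangle $[(j-1)/m',j/m']\times[0,1]$. Under $C^\circ$, the variables $x$ and $y$ are independent given $z$.

Let $C'$ be the mixture of $C$, $C^\circ$, and $C^\circ$ with $x$ and $y$ exchanged, with weights $1-2\kappa,\kappa,\kappa$. In the three components, both $x$ and $y$ are rescaled to consecutive intervals $I_0,I_1,I_2$ of these lengths. The conditional copulas of $C'$ given $z$ are the ordinal sums of $c_i,C^\perp,C^\perp$. Its first-tree conditional distribution functions are the identity on $I_0$ and preserve $I_1$ and $I_2$.

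Now mix the two first-tree copulas and the conditional copulas with a small rational weight $\eta$ of $C^\perp$. This gives a positive checkerboard copula $C''$ with $c''\ge(1-\eta)^3c'$, and with $m$ equally weighted conditional copulas.

A rescaled copy of $c_i$ is an $L^1$-limit of warped copies. The overlap bounds of A.3 therefore hold for $C''$ with $3\gamma+4\kappa+2\eta$ in place of $3\gamma$. This gives the bounds on $\Delta$ and case (N).

For (Y), form the same ordinal sum and mixture from $q$. Use the rescaled warps $T_i$ on $I_0$ and the true conditional distribution functions on $I_1\cup I_2$. By convexity, the KLD of this SVC exceeds the bound in A.3 by at most $O(\eta)$.

Finally, consider the vine that conditions on $x$. For $x$ in the $j$-th of the $m'$ equal parts of $I_1$, the conditional density of $(z,y)$ is at least $(1-\eta)^3$ times a density carrying the $j$-th mark. By Lemma 3, for different $j$ and small $\eta$ these conditional densities satisfy
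$$\omega^*\le2/B+6\eta\le1/(2m').$$
Integrating Lemma 2 over $I_1$ gives $D(C''\Vert S)\ge\kappa(\frac12\log m'-\log2)\ge\log m$. The interval $I_2$ handles the vine that conditions on $y$. ∎

### A.5 Proof of Theorem 2, part 2

Fix an integer $\ell$ with $\ell(1-s)\ge3$. Apply Lemma 1 with $m=2$, a small $\gamma$, and $J=n_0^\ell$. Put $\eta=n_0/J$. We may assume that $n_0$ is large in terms of $\gamma$, since small instances can be solved exhaustively. The constants in $O(\cdot)$ below are absolute. Define
$$f_i(x,y)=2\sqrt{p_i(x,y)}\,\sin(2\pi nx)\sin(2\pi ny).$$
The function $f_i$ integrates to zero in each variable and satisfies $\Vert f_i\Vert_2=1$ and $|f_i|\le2\sqrt{n_0}$. It vanishes on the grid lines, so it is Lipschitz with constant $O(\sqrt{n_0}\,n)$.

Let $\psi(z)=\min\{1,|2z-1|/\gamma\}$ and
$$c(x,z,y)=1+\eta\,\psi(z)f_{\lceil2z\rceil}(x,y).$$
This is a copula density with independence copulas in the first tree. The Hölder norm of $c-1$ is $O(\eta\sqrt{n_0}\,n^s)=O(n_0^{-1/2})$, so $C\in\mathcal H(s,M)$.

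By Cauchy–Schwarz, $\int\sqrt{pp'}\le\sqrt{2\omega(p,p')}$ for densities $p,p'$. Hence (a) gives $|\int f_1f_2|\le\sqrt{2\gamma}$. For densities uniformly close to one, the KLD is asymptotic to half the squared $L^2$-distance. It follows from (1) that
$$\Delta(C)=\big(1+O(\sqrt\gamma)\big)\,\eta^2/4 . \tag{6}$$

*Yes-instances.* Use the copula density $q=1+\eta f_0$ and the warps from (c). The sine factors have period $1/n$, so $f_i=f_0\circ T_i$ on $G_i$. Since $f_i^2\le4p_i$ and $f_0^2\le4p_0$, we get $\Vert f_i-f_0\circ T_i\Vert_2^2=O(\gamma)$. The Jacobian of $T_i$ is $1+O(\gamma/J)$, where $1/J\le\eta$. Moreover, $\psi=1$ outside a set of length $\gamma$. Therefore
$$\Delta^\star(C)=O(\gamma\eta^2). \tag{7}$$

*No-instances.* Take any $q$ and $(T_z)$, and a point $z<1/2$ with $\psi(z)=1$. Put
$$T=T_{1-z}^{-1}\circ T_z=(\alpha,\beta),\qquad \pi=1+\eta f_1,\qquad \pi'=T^*(1+\eta f_2).$$
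The integrands in (1) at $z$ and $1-z$ are the KLDs from $\pi$ and $\pi'$ to the same density. Their mean is smallest when that density is $(\pi+\pi')/2$. By (2), the mean is at least $X/4$, where
$$X=\int\frac{(\pi-\pi')^2}{\pi+\pi'} .$$
We claim that $X\ge(1-O(\sqrt\gamma))\eta^2$, and may assume $X\le\eta^2$.

Then $\Vert\pi-\pi'\Vert_1\le\sqrt2\,\eta$. The margins of $\pi$ are uniform and those of $\pi'$ are $\alpha',\beta'$, so $\Vert\alpha'-1\Vert_1$ and $\Vert\beta'-1\Vert_1$ are at most $\sqrt2\,\eta$. The same bounds hold for the inverse maps. In particular, $j=\alpha'\beta'$ satisfies $\Vert j-1\Vert_1\le3\eta$.

Put $\tilde f=f_2\circ T$ and $g=f_1-\tilde f$. Since $f_1$ has zero margins,
$$\int f_1(j-1)=\int f_1(\alpha'-1)(\beta'-1)=O(\sqrt{n_0}\,\eta^2).$$
After a change of variables, the same bound holds for $\int\tilde f(j-1)$. The identity $\pi-\pi'=\eta g+(1-j)(1+\eta\tilde f)$ now gives
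$$\int g(\pi-\pi')=\eta\Vert g\Vert_2^2+O(n_0\eta^2),\qquad\int g^2(\pi+\pi')=2\Vert g\Vert_2^2+O(n_0\eta).$$
Moreover, $\Vert\tilde f\Vert_2^2=1+O(n_0\eta)$. By (b) and $|1-\sqrt j|\le|1-j|$,
$$\Big|\int f_1\tilde f\Big|\le4\int\sqrt{p_1\,T^*p_2}+O(n_0\eta)\le4\sqrt{2\gamma}+O(n_0\eta).$$
As $n_0\eta\to0$, we have $\Vert g\Vert_2^2=2+O(\sqrt\gamma)$. The claim follows from the Cauchy–Schwarz bound
$$X\ge\frac{\big(\int g(\pi-\pi')\big)^2}{\int g^2(\pi+\pi')}.$$
Integrating over $z$ gives
$$\Delta^\star(C)\ge\big(1-O(\sqrt\gamma)\big)\,\eta^2/4 . \tag{8}$$

Suppose that a feasible estimator attains $\lambda\Delta+K\Delta^\star$, where we may assume $\lambda,K\ge0$. Choose $N$ polynomial in $n_0$ with $N^{-b}\le\gamma\eta^2$, and simulate $N$ observations from $C$ by rejection sampling.

By (6) and (7), for a yes-instance the estimate has KLD at most $(\lambda+(K+1)O(\sqrt\gamma))\eta^2/4$ with probability at least $2/3$. For a no-instance its KLD obeys the lower bound (8). For small $\gamma$ the gap is a constant multiple of $\eta^2$, which is inverse polynomial in $|\Phi|$. A Monte Carlo estimate detects it, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

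### A.6 Proof of Proposition 2

We may assume $s<2$. The constants in $\lesssim$ depend only on $s$ and $M$. The conditional distribution functions of $C$ are Hölder of order $s\ge1$ and have slopes bounded below. Hence $(u,v,z)\mapsto p_z(u,v)$ and $\bar p$ are bounded below and have bounded Hölder norm of order $s$. In particular, $\Delta\asymp\int\Vert\xi_z\Vert^2dz$.

**A priori bounds.** Consider a competitor in (1), where we may take $q$ to be a copula density, and let $D$ be its loss. Let $H(p,p')=\Vert\sqrt p-\sqrt{p'}\Vert_2$ and $H_z=H(p_z,T_z^*q)$, so that $\int H_z^2dz\le D$. Passing to margins shows that $\Vert\sqrt{\alpha_z'}-1\Vert_2$ and $\Vert\sqrt{\beta_z'}-1\Vert_2$ are at most $H_z$. Thus
$$t_z:=\Vert\alpha_z'-1\Vert_1+\Vert\beta_z'-1\Vert_1\le4H_z,\qquad\Vert T_z-\mathrm{id}\Vert_\infty\le t_z .$$
Since $\sqrt{p_z}$ is bounded and Lipschitz, $H(T_z^*p_z,p_z)\lesssim H_z$. Therefore $H(p_z,q)=H(T_z^*p_z,T_z^*q)\lesssim H_z$, and
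$$\int t_z^2\,dz\lesssim D,\qquad\Vert q-\bar p\Vert_1\lesssim\sqrt D,\qquad\Delta\lesssim\iint H(p_z,p_{z'})^2dz\,dz'\lesssim D. \tag{9}$$
The last bound gives $\Delta\lesssim\Delta^\star$. From now on let $\sigma=s-1>0$.

**The least squares problem.** For $\theta=(a,b)$ we have $\int\bar p\,\mathcal L\theta\,dv=a'$ and $\int\bar p\,\mathcal L\theta\,du=b'$. Hence $\Vert\mathcal L\theta\Vert\asymp\Vert a'\Vert_2+\Vert b'\Vert_2$. So $\theta_z$ exists, is unique, and depends linearly on $\xi_z$. The residual $r_z=\xi_z-\mathcal L\theta_z$ satisfies
$$\int r_z\,dz=0,\qquad\int r_z\,\bar p=0,\qquad\int r_z\,\bar p\,\mathcal L\theta=0\quad\text{for all }\theta. \tag{10}$$
Put $\nu=\sup_z\Vert\xi_z\Vert_{C^1}$. As functions of $(u,v,z)$, the $\xi$ range over a relatively compact subset of $C^1$. Hence $\nu\to0$ uniformly as $\Delta\to0$.

Since $\int r_z\bar p\,dv=-a_z'$, the last identity in (10) says that $a_z''=-\int r_z\,\partial_u\bar p\,dv$, and similarly for $b_z$. This gives
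$$\Vert\theta_z\Vert_{C^1}\lesssim\Vert\theta_z''\Vert_2\lesssim\Vert\xi_z\Vert. \tag{11}$$
It follows that $\Vert r_z\Vert_\infty\lesssim\nu$, and then that $\Vert\theta_z''\Vert_\infty\lesssim\nu$. From $r_z=\xi_z-a_z'-b_z'-\theta_z\cdot\nabla\log\bar p$ we obtain, for points $w,w'$ of the square,
$$|r_z(w)-r_z(w')|\lesssim\nu|w-w'|+\Vert\xi_z\Vert\,|w-w'|^\sigma . \tag{12}$$
Because $r_z$ is bounded, (10) extends to all absolutely continuous $\theta$ that vanish at $0$ and $1$.

For any warp $T=\mathrm{id}+\theta$ with $\theta=(a,b)$,
$$T^*\bar p-\bar p-\bar p\,\mathcal L\theta=\big[\bar p\circ T-\bar p-\theta\cdot\nabla\bar p\big]+(\bar p\circ T-\bar p)(a'+b')+(\bar p\circ T)\,a'b' . \tag{13}$$

**Upper bound.** By (11), $\mathrm{id}+\theta_z$ is a warp when $\nu$ is small. By (11) and (13),
$$(\mathrm{id}+\theta_z)^*\bar p=p_z-\bar p\,r_z+O(\nu^\sigma\Vert\xi_z\Vert)$$
uniformly. A second-order expansion of the KLD yields
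$$D(C\Vert S^{(1)})=\frac12\int\Vert r_z\Vert^2dz+o(\Delta). \tag{14}$$

**Lower bound.** It suffices to consider competitors with $D\le\Delta$. The variational formula for the KLD, applied to $\log(1+r_z)$, gives
$$D\ge\iint p_z\log(1+r_z)-\iint r_z\,T_z^*q ,$$
where the outer integrals are over $z$. By (10), the first term equals $\frac12\int\Vert r_z\Vert^2dz+O(\nu\Delta)$. Since $\int r_z\,dz=0$, the second integral equals
$$\iint r_z\,T_z^*\bar p+\iint(r_z\circ T_z^{-1}-r_z)(q-\bar p). \tag{15}$$

Apply (13) to $T=T_z$. The bracket is uniformly $O(t_z^{1+\sigma})$, and the other two terms have $L^1$-norm $O(t_z^2)$. By (9), (10) and Hölder's inequality, the first part of (15) is bounded in absolute value by a multiple of
$$\int\big(\Vert\xi_z\Vert t_z^{1+\sigma}+\nu t_z^2\big)dz\lesssim\nu^\sigma\int\Vert\xi_z\Vert^{1-\sigma}t_z^{1+\sigma}dz+\nu\Delta\lesssim\nu^\sigma\Delta .$$
By (9) and (12), the second part is bounded by a multiple of
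$$\sqrt\Delta\int\big(\nu t_z+\Vert\xi_z\Vert t_z^\sigma\big)dz\lesssim\nu\Delta+\Delta^{1+\sigma/2}.$$
Thus $\Delta^\star\ge\frac12\int\Vert r_z\Vert^2dz-o(\Delta)$. Together with (14) and $\Delta\lesssim\Delta^\star$, this proves the proposition. ∎

### A.7 Proof of Theorem 2, parts 1 and 3

If two densities satisfy $|c'/c-1|\le\tau$, then for every density $g$,
$$D(c'\Vert g)\le(1+\tau)D(c\Vert g)+3\tau, \tag{16}$$
because $\int c\,|\log(c/g)|\le D(c\Vert g)+2$. Call a member of $\mathcal S_3$ *elementary* if $z$ is uniform and if $q$, $(x,z)\mapsto\alpha_z'(x)$ and $(y,z)\mapsto\beta'_z(y)$ are positive rational step functions.

**Part 1.** Let $\hat c$ be the histogram with mesh of order $N^{-1/7}$, clipped to $[1/M,M]$ and normalized. By Hoeffding's inequality, $\Vert\hat c-c\Vert_\infty$ is at most a negative power of $N$, with probability tending to one uniformly on $\mathcal H(s,M)$. By (16), a minimizer of $D(\hat c\Vert S)$ over $\mathcal S_3$, up to an error $1/N$, attains $\Delta^\star$.

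The first-tree densities, $p_z$, $\bar p$ and $\Delta$ are obtained from $c$ by a fixed number of operations of the following kinds:

- integration;
- arithmetic with denominators bounded below;
- inversion of functions whose slope is bounded below;
- composition with Hölder functions.

Each operation preserves uniform accuracy of polynomial order and can be carried out on a grid of polynomial size. We apply them to $\hat c$. We then round the estimates of $\bar p$ and of the first-tree densities to step functions, clip them to a fixed positive range, and normalize them. The resulting elementary density is uniformly within a negative power of $N$ of $c^{\mathrm{PVC}}$, which is bounded below. This feasible estimator attains $\Delta$.

**Part 3.** The first assertion follows from part 1 and Proposition 2. Now let $s>1$ and $\delta>0$.

*Small $\Delta$.* Restrict $a$ and $b$ in Definition 4 to the span of $\sin(\pi ju)$, $1\le j\le k$, and call the resulting correction $S^{(1,k)}$. By (11), truncating the sine series of $\theta_z$ changes it by $O(\Vert\xi_z\Vert/k)$ in $H^1_0$. The restriction therefore increases the squared residual by $O(\Vert\xi_z\Vert^2/k^2)$. For fixed $k$, the restricted minimizer has $C^1$-norm $O(\Vert\xi_z\Vert)$, so the proof of (14) applies to it. Hence we can fix $k$, and then $\Delta_0>0$, such that
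$$D(C\Vert S^{(1,k)})\le(1+\delta)\Delta^\star\qquad\text{whenever }\Delta\le2\Delta_0.$$

To estimate $S^{(1,k)}$ we need two further operations. The gradient $\nabla\bar p$ is Hölder, so difference quotients of the estimate of $\bar p$ approximate it at a polynomial rate. The coefficients of $\theta_z$ solve a linear system of order $2k$ with a uniformly well-conditioned matrix. As in part 1, $S^{(1,k)}$ can thus be feasibly estimated at a polynomial rate in the uniform norm.

*Large $\Delta$.* For fixed $C$, the elementary distributions suffice in the infimum defining $\Delta^\star$. To see this, take a competitor with finite KLD, with $q$ a copula density. Its expected log-density is
$$\mathbb E\log q(T_Z(X,Y))+\mathbb E\log\alpha_Z'(X)+\mathbb E\log\beta_Z'(Y).$$
All three terms are finite, because the bivariate margins also have finite KLD.

First mix $q$ with a small multiple of the uniform density, and replace it by its averages over a fine dyadic grid. The law of $T_Z(X,Y)$ is absolutely continuous, so by Fatou's lemma the first term decreases arbitrarily little. Now $\log q$ is bounded and a.e. continuous. Treat $\alpha'$ and $\beta'$ in the same way. Fatou's lemma controls the last two terms, and dominated convergence controls the first. Finally, round to rational values.

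The class $\mathcal H(s,M)$ is compact in the uniform norm. By (16), both $\Delta^\star$ and the KLD to a fixed elementary distribution are continuous on it. Moreover, $\Delta\ge\Delta_0$ implies $\Delta^\star\ge\Delta_0/K$. There is therefore a finite list of elementary distributions, depending only on $s,M,\delta$, that contains one with KLD at most $(1+\delta)\Delta^\star$ whenever $\Delta\ge\Delta_0$.

The estimator returns the estimate of $S^{(1,k)}$ if the estimate of $\Delta$ is at most $\frac32\Delta_0$. Otherwise it returns the member of the list that minimizes $D(\hat c\Vert\cdot)$. It is feasible and attains $(1+\delta)\Delta^\star$. ∎

### A.8 Proof of Theorem 3

Let $n=\lfloor d^{\varepsilon/2}\rfloor$, $Q=6d^2$, and $\varsigma(u)=\operatorname{sign}(u-\frac12)$. For a non-empty set $\sigma\subseteq\{1,\dots,n\}$, consider the copula density
$$1+\tfrac12\cos(\pi Qx)\,\varsigma(y)\prod_{j\in\sigma}\varsigma(z_j) \tag{17}$$
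of $(x,z_1,\dots,z_n,y)$. Let $C_\sigma$ consist of $\lfloor d/(n+2)\rfloor$ consecutive independent copies of this block, followed by independent uniform variables.

**Part 1.** The coordinates are pairwise independent. By induction over the trees of any vine, each argument in Definition 1 is an original coordinate and each pair-copula is $C^\perp$. By (2), every block contributes at least $1/16$ to $D(C_\sigma\Vert C^\perp)$. The total exceeds $d^{1-\varepsilon}$ for large $d$.

**Part 2.** The list consists of

- the independence copula;
- the four copulas with densities $1+\frac12\cos(\pi Qu-\pi l/2)\,\varsigma(v)$, for $l=0,1,2,3$;
- the shift copula, whose conditional distribution function is
$$F(u|v)=u+\frac{\varsigma(v)}{2Q}\min\Big\{1,\frac{Qu}n,\frac{Q(1-u)}n\Big\}.$$

In each block of the D-vine, assign the shift copula to the edges with conditioned set $\{x,z_j\}$, $j\in\sigma$. Assign the cosine copula with $l\equiv|\sigma|\pmod 4$ to the edge with conditioned set $\{x,y\}$. Assign $C^\perp$ to all other edges.

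Suppose that $x$ is at distance at least $3n/(2Q)$ from $0$ and $1$. Then every shift copula has density one at its arguments, and the last edge receives $x'=x+\sum_{j\in\sigma}\varsigma(z_j)/(2Q)$. Since
$$\cos(\pi Qx'-\pi|\sigma|/2)=\cos(\pi Qx)\prod_{j\in\sigma}\varsigma(z_j),$$
the vine density of the block equals (17). For all other $x$ it is at least $\frac12(1-\frac1{2n})^n\ge\frac14$, while (17) is at most $\frac32$. Each block thus contributes at most $(3n/Q)\log6$ to the KLD, and the total is at most $1/d$.

All $6^{d(d-1)/2}$ candidates have log-densities of size $O(d^2)$. By Hoeffding's inequality and a union bound, polynomially many observations determine all expected log-likelihoods to within $1/(2d)$ with probability at least $2/3$. This proves part 2.

**Part 3.** Convert a pair $(a,b)\in\mathbb F_2^n\times\mathbb F_2$ into a block as follows. Draw $z_j$ uniformly subject to $\varsigma(z_j)=(-1)^{a_j}$. Draw $x$ uniformly, and a random sign $\zeta$ with conditional mean $\cos(\pi Qx)$. Draw $y$ uniformly subject to $\varsigma(y)=(-1)^b\zeta$. An LPN pair with secret $\sigma$ produces the density (17), and a uniform pair produces the uniform density.

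Run the estimator on observations assembled in this way. Estimate $\mathbb E\log\hat g$ from fresh observations to within $1/(4d)$, with exponentially small failure probability, and accept if the estimate exceeds $1/(2d)$. For uniform pairs, Jensen's inequality gives $\mathbb E\log\hat g\le0$. For LPN pairs,
$$\mathbb E\log\hat g=\Delta(C_\sigma)-D(C_\sigma\Vert\hat g).$$
Given $n$, run this test for each of the polynomially many $d$ that correspond to it, and accept if any run accepts. If part 3 failed for infinitely many $d$, the test would have advantage at least $1/3-o(1)$ for infinitely many $n$. This contradicts the LPN assumption. ∎
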